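# How Often Must Agents Share Curvature? The Regret Exponent of Consensus Online Newton Step Algorithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies distributed online Newton step algorithms in which $n$ agents average their decisions in every round but build their Newton matrices from private gradients. We ask what regret is attainable if the agents may pool their private information only $k$ times in $T$ rounds. We consider deterministic algorithms in which each agent rescales an agreed matrix, corrects it arbitrarily on the span of its own gradients, and steps along a nonnegative combination of its polylogarithmically many most recent gradients. For smooth, Lipschitz, exp-concave losses on bounded convex sets in dimension $m$, and fixed $n\ge4$, $m$ and $k$, the optimal regret of this class is $T^{\min\{1/2,\;m/(m+k+1)\}}$ up to logarithmic factors. Thus private Newton matrices do not improve the worst-case exponent of gradient descent, and neither do the first $m-1$ synchronizations. The lower bound holds even under exact averaging. The upper bound holds over jointly strongly connected time-varying digraphs with row-stochastic weights, and gives $O(m\log T)$ regret with $O(m\log T)$ synchronizations.

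**INDEX TERMS** Distributed optimization, online Newton step, exp-concave losses, regret lower bounds, time-varying unbalanced directed graphs.

## I. INTRODUCTION

The losses in portfolio selection and online regression are exp-concave but usually not strongly convex. For such losses the online Newton step [2] lowers the regret from $O(\sqrt T)$ to $O(m\log T)$ by preconditioning with the accumulated outer products of the gradients.

In the distributed problem, each agent sees one summand of the loss. The standard approach alternates local descent with averaging of decisions [3]. On unbalanced digraphs, averaging weights the agents unequally. This can be corrected by push-sum when out-degrees are known [4], and by eigenvector estimation when the graph is fixed [5]. Liang et al. [6] recently obtained exact offline convergence with time-varying row-stochastic weights.

Chu [7] proposed a distributed online Newton step algorithm, and Wu and Tian [1] extended it to time-varying unbalanced networks. A distinctive feature of the algorithm in [1] is that the Newton matrices never leave the agents that build them. However, Chen et al. [9] showed that private learning rates bias a decentralized version of Adam. The same mechanism gives the algorithm of [1] linear regret, contrary to the bound stated there (Section IV). Qiu et al. [8] obtained $O(m\log^2T)$ regret on fixed undirected networks by gossiping gradients throughout the run. Infrequent synchronization of optimizer states [10] and infrequent Hessian updates [11] have been studied for offline problems.

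A counterexample excludes only one rule. It leaves open whether a better private rule exists, and, if not, how often curvature must be shared. To our knowledge, this question has not been studied. We answer it for the class of deterministic algorithms in Definition 1, which contains the algorithm of [1]. Put

$$\chi=\min\Big\{\frac12,\ \frac{m}{m+k+1}\Big\}.$$

On the positive side, we obtain regret $O((k+1)T^\chi)$ with $k$ synchronizations, for smooth losses over time-varying row-stochastic networks. For $k=\lceil m\log T\rceil$ this is $O(m\log T)$. It saves a logarithm over [8] and allows more general networks, although [8] needs no smoothness and has much better network constants.

On the negative side, we show that for $n\ge4$ no algorithm in the class with polylogarithmic memory has a smaller exponent. This is our main contribution. The proof records how one agent reacts to a gradient sequence, and replays two such recordings against a third agent, which must undo both. Iterating this construction forces a synchronization. A volume argument then forces as many synchronizations as the exponent requires.

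The upper bound uses known ideas. Determinant-based synchronization comes from linear bandits [12], [13], and a budgeted version appears in [14]. Our correction for imbalance is a form of error feedback [16], related in spirit to [6]. Simchowitz [15] proved a centralized trade-off between regret and movement for exp-concave losses. In our problem movement is not charged, and the obstruction comes from the agents' private information.

Section II formulates the problem. Section III presents the algorithm and both bounds. Section IV gives two examples, and Section V concludes.

## II. PRELIMINARIES

### A. NOTATION

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^THx$ for $H\succ0$. The projection onto $\mathcal X$ in this norm is $\Pi^H_{\mathcal X}$, and it is nonexpansive in that norm. For real $y$, let $y^\pm=\max\{\pm y,0\}$. Throughout, $n,T\ge2$.

### B. DISTRIBUTED ONLINE CONVEX OPTIMIZATION PROBLEM

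In round $t$, agent $i$ plays $x_i(t)\in\mathcal X$ and observes $g_i(t)=\nabla f_{t,i}(x_i(t))$. Let $F_t=\sum_if_{t,i}$, and let $x^*$ minimize $\sum_{t\le T}F_t$ over $\mathcal X$. We consider the network regret and the local regret,

$$R_T=\max_j\sum_{t=1}^T\big(F_t(x_j(t))-F_t(x^*)\big),\qquad R_T^{\rm loc}=\sum_{t=1}^T\sum_{i=1}^n\big(f_{t,i}(x_i(t))-f_{t,i}(x^*)\big).$$

The first notion is used in [8] and the second in [1].

*Assumption 1:* The set $\mathcal X\subset\mathbb R^m$ is nonempty, convex and compact, with diameter at most $D$.

*Assumption 2:* On $\mathcal X$, each $f_{t,i}$ is differentiable, $\|\nabla f_{t,i}\|\le L$, and $\exp(-\alpha f_{t,i})$ is concave.

*Assumption 3:* Each $\nabla f_{t,i}$ is $\nu$-Lipschitz on $\mathcal X$.

*Lemma 1 [2]:* Let $\beta=\frac12\min\{\frac1{4LD},\alpha\}$. Under Assumptions 1 and 2, for all $x\in\mathcal X$,

$$f_{t,i}(x)-f_{t,i}(x_i(t))\ge\psi_{t,i}(x):=\langle g_i(t),x-x_i(t)\rangle+\tfrac\beta2\langle g_i(t),x-x_i(t)\rangle^2.$$

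### C. COMMUNICATION NETWORK

*Assumption 4:* The weight matrices $A(t)=[a_{ij}(t)]$, $t\ge1$, are row-stochastic with positive diagonals. Their positive entries are at least $\gamma$. The union of the associated digraphs over any $B$ consecutive rounds is strongly connected.

Let $\Phi(t,s)=A(t-1)\cdots A(s)$ and $\Phi(s,s)=I$. The next result is standard; see [17] and [6, Propositions 1 and 2].

*Lemma 2:* Under Assumption 4 there are probability vectors $\pi(s)$, and constants $C_0>0$ and $\eta,\lambda\in(0,1)$ computable from $n,B,\gamma$, such that

$$|\Phi_{ij}(t,s)-\pi_j(s)|\le C_0\lambda^{t-s},\qquad \pi_j(s)\ge\eta,\qquad \pi(s)^T=\pi(s+1)^TA(s).$$

### D. ALGORITHMS WITH PRIVATE NEWTON MATRICES

*Definition 1:* A *$(k,\tau)$-scheme* is a deterministic algorithm, which may know $T$, $\mathcal X$ and the constants above, of the form

$$p_i(t)=\Pi_{\mathcal X}^{H_i(t)}\big(x_i(t)-H_i(t)^{-1}d_i(t)\big),\qquad x_i(t+1)=\sum_ja_{ij}(t)p_j(t),\tag{1}$$

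subject to the following rules.

(a) At the end of at most $k$ rounds, it *synchronizes*. The whole history then becomes public, and the next decisions may be replaced by any points of $\mathcal X$. Whether to synchronize may depend on the whole history.

(b) Both $H_i(t)$ and $d_i(t)$ are functions of $t$, the weight matrices, the public history, and $g_i(1),\dots,g_i(t)$.

(c) The vector $d_i(t)$ is a nonnegative combination of the last $\tau$ gradients of agent $i$. We call $\tau$ the *memory*.

(d) The matrix $H_i(t)$ is positive definite and equals $\omega M_i+Y$. Here $M_i\succ0$ depends only on the public history, $\omega>0$, and $Y$ is symmetric with range in the span of the gradients of agent $i$ since the last synchronization. Subject to (b), $\omega$ and $Y$ may vary arbitrarily from round to round.

*Remark 1:* The algorithm of [1], written in terms of the points at which it evaluates gradients, is a $(0,1)$-scheme. Its matrix is $\beta z_{ii}(t)\big(\epsilon I+\sum_{s\le t}g_i(s)g_i(s)^T\big)$, where $z_{ii}(t)$ depends only on the weights. Rule (b) expresses that the matrices are private. Without it, agents could encode their gradients in the digits of their decisions. Rule (d) imposes nothing beyond positivity when $m=1$.

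## III. MAIN RESULTS

We first give an algorithm and bound its regret. We then prove the matching lower bound. In Sections III-A and III-B, $C$ denotes constants depending only on $n,B,\gamma,L,D,\alpha$, and on $\nu$ where Assumption 3 is used.

### A. ONLINE NEWTON STEP ALGORITHM WITH $k$ SYNCHRONIZATIONS

A step of agent $i$ in round $t$ eventually receives weight $\pi_i(t)$, which depends on future graphs. The agent can estimate this weight afterwards and reapply the part of the gradient that was lost.

*Lemma 3:* Under Assumption 4, agent $i$ can compute by round $t$ weights $w_i(s,t)\ge0$, $s\le t$, that are independent of the losses and have the following properties.

1. $w_i(s,t)\le\kappa(t-s)$, where $\sum_{l\ge0}(1+l)\kappa(l)\le C$.
2. $w_i(s,t)=0$ for $t-s\ge\tau_0$, where $\tau_0\le C\log^2T$.
3. For every $t'\le T$, the residuals $\xi_i(s)=1-\sum_{t=s}^{t'}\pi_i(t)w_i(s,t)$ are nonnegative, and $\sum_{s\le t'}\xi_i(s)\le C$.

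*Proof:* Agent $i$ obtains row $i$ of $\Phi(t,s)$ from a consensus iteration started in round $s$ at the coordinate vectors. Each such iteration is kept for $\tau_0$ rounds.

Put $\epsilon_j=jC_0\lambda^j$, $\bar E_0=1$ and $\bar E_{j+1}=(1-\eta)\bar E_j+2\epsilon_j$. This sequence decays geometrically, so the least $j_0$ with $\bar E_{j_0}\le1/T$ is $O(\log T)$.

Fix $i$ and $s$. We use weights $w_j=w_i(s,t_j)$ at the times $t_j=s+j(j+1)/2$, $0\le j<j_0$, and zero weights otherwise. Let $E_j=1-\sum_{l<j}\pi_i(t_l)w_l$. Define $\hat E_j$ likewise, with $\Phi_{ii}(t_j,t_l)$ in place of $\pi_i(t_l)$, and set $w_j=(\hat E_j-\epsilon_j)^+$.

Suppose inductively that $0\le E_j\le\bar E_j$ and that the earlier weights lie in $[0,1]$. Since $t_j-t_l\ge j$, Lemma 2 gives $|\hat E_j-E_j|\le\epsilon_j$. Hence $E_j-2\epsilon_j\le w_j\le E_j\le1$, and

$$0\le E_{j+1}\le(1-\eta)E_j+2\epsilon_j\le\bar E_{j+1}.$$

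Properties 1 and 2 follow with $\kappa(j(j+1)/2)=\bar E_j$ and $\kappa=0$ elsewhere. For $j<j_0$, at most $j$ values of $s$ have used exactly $j$ weights by time $t'$. Thus $\sum_s\xi_i(s)\le1+\sum_jj\bar E_j\le C$. ∎

> **Algorithm 1**
>
> **Input:** $Z=1+\beta nL^2T$, $r=Z^\chi$, $H=rI$, and a point $c\in\mathcal X$. All agents start the first epoch at $c$.
>
> **For** $t=1,\dots,T$, with $\mathcal I$ the rounds of the current epoch up to $t$:
>
> 1. Each agent applies (1) with $H_i(t)=H$ and $d_i(t)=\sum_{s\in\mathcal I}w_i(s,t)g_i(s)$.
> 2. If $\beta\sum_{s\in\mathcal I}\|g_i(s)\|^2_{H^{-1}}\ge2r$ for some $i$, the agents synchronize and compute
> $$H^+=H+\beta\sum_{s\in\mathcal I}\sum_jg_j(s)g_j(s)^T,$$
> $$c^+=\arg\min_{x\in\mathcal X}\Psi(x),\qquad\Psi(x)=\tfrac12\|x-c\|_H^2+\sum_{s\in\mathcal I}\sum_j\psi_{s,j}(x).$$
> They set $(H,c)=(H^+,c^+)$ and all start a new epoch at $c$.

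*Remark 2:* A synchronization pools one matrix and one vector per agent. We treat it as instantaneous. It can also be carried out over the network in $2(n-1)B$ rounds, by flooding first the earliest time-stamped request and then the statistics up to that time. Discarding these rounds adds only $O(k)$ to the regret.

### B. CONVERGENCE OF THE ALGORITHM

*Lemma 4:* Suppose Assumptions 1, 2 and 4 hold. Consider an epoch $\mathcal I$ with parameters $(H,c)$, and let $\Delta(t)=\max_{i,j}\|x_i(t)-x_j(t)\|_H$ and $\varphi(t)=\max_i\|g_i(t)\|_{H^{-1}}$. Then $\sum_{t\in\mathcal I}(\Delta(t)^2+\varphi(t)^2)\le Cr$, and for all $x\in\mathcal X$,

$$\sum_{t\in\mathcal I}\sum_i\langle g_i(t),x_i(t)-x\rangle\le\tfrac12\|x-c\|_H^2+Cr.\tag{2}$$

*Proof:* Let $u(t)=\max_i\|d_i(t)\|_{H^{-1}}$. Extend $u,\Delta,\varphi$ by zero outside $\mathcal I$, and write $|\cdot|$ for the $\ell^2$ norm of a sequence. The stopping rule and $H\succeq I$ give $|\varphi|^2\le n(2r/\beta+L^2)\le Cr$. Lemma 3 and Young's convolution inequality give $|u|\le C|\varphi|$.

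Nonexpansiveness gives $\|p_j(s)-x_j(s)\|_H\le u(s)$. Moreover,

$$x_i(t)=c+\sum_{s\in\mathcal I,\,s<t}\ \sum_j\Phi_{ij}(t,s)\big(p_j(s)-x_j(s)\big).$$

By Lemma 2, $\Delta(t)\le2nC_0\sum_{s<t}\lambda^{t-s}u(s)$. Hence $|\Delta|\le C|u|$, which proves the first claim.

Convexity, the identity $\pi(t)^T=\pi(t+1)^TA(t)$ and nonexpansiveness give, before any reset,

$$\sum_i\pi_i(t+1)\|x_i(t+1)-x\|_H^2\le\sum_i\pi_i(t)\Big(\|x_i(t)-x\|_H^2-2\langle d_i(t),x_i(t)-x\rangle\Big)+u(t)^2.$$

Summing over the epoch,

$$\sum_{t\in\mathcal I}\sum_i\pi_i(t)\langle d_i(t),x_i(t)-x\rangle\le\tfrac12\|x-c\|_H^2+\tfrac12|u|^2.\tag{3}$$

Take $t'=\max\mathcal I$ in Lemma 3. The left side of (2) minus that of (3) equals

$$\sum_{i,s}\xi_i(s)\langle g_i(s),x_i(s)-x\rangle+\sum_{i,\,s\le t}\pi_i(t)w_i(s,t)\langle g_i(s),x_i(s)-x_i(t)\rangle,$$

with $s,t\in\mathcal I$. The first sum is at most $C$.

The point $x_i(t)$ lies within $H$-distance $u(s)+\dots+u(t-1)$ of the convex hull of the points $x_j(s)$. By Cauchy–Schwarz, the second sum is therefore at most

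$$\sum_l\kappa(l)\,|\varphi|\,(|\Delta|+l|u|)\le Cr.$$

This proves (2). ∎

*Theorem 1:* Under Assumptions 1, 2 and 4, Algorithm 1 is a $(k,\tau_0)$-scheme and $R_T^{\rm loc}\le C(k+1)T^\chi$. If Assumption 3 also holds, then $R_T\le C(k+1)T^\chi$.

*Proof:* Rules (b)–(d) hold by construction, so we count synchronizations. If $k+1<m$, then $r^2=Z$. The quantity tested in step 2 is at most $\beta L^2T/r<r$, and no synchronization occurs.

Otherwise $Z^m=r^{m+k+1}$. Since $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$, each synchronization multiplies $\det H$ by at least $2r$. Also, $H\prec2ZI$ always. After $q$ synchronizations,

$$(2r)^q<(2Z/r)^m=2^mr^{k+1}\le(2r)^{k+1},$$

so $q\le k$.

Define $H^+$ and $c^+$ for the last epoch as well. In each epoch, (2) gives $\Psi(c^+)\ge-Cr$. Since $\Psi$ has Hessian $H^+$, we have $\Psi(x^*)\ge\Psi(c^+)+\frac12\|x^*-c^+\|^2_{H^+}$. Therefore

$$-\sum_{t\in\mathcal I}\sum_i\psi_{t,i}(x^*)\le\tfrac12\|x^*-c\|_H^2-\tfrac12\|x^*-c^+\|_{H^+}^2+Cr.$$

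Telescoping and Lemma 1 give $R_T^{\rm loc}\le rD^2/2+C(k+1)r$, and $r\le CT^\chi$.

Under Assumption 3,

$$f_{t,i}(x_j(t))-f_{t,i}(x_i(t))\le\varphi(t)\Delta(t)+\tfrac\nu2\Delta(t)^2.$$

By Lemma 4, these terms sum to at most $Cr$ per epoch. ∎

*Remark 3:* For $k=\lceil m\log T\rceil$ we have $T^\chi\le\mathrm e$, so the bounds are $O(m\log T)$.

### C. LOWER BOUND

In this subsection $n\ge4$, $T\ge\tau$, $\mathcal X$ is the unit ball, and $a_{ij}(t)=1/n$. Fix a $(k,\tau)$-scheme and put $K=k+1$.

Time is divided into *phases* of $\tau+1$ rounds. In the first round of a phase, at most one agent is *fed* a vector $g$ with $\|g\|\le1/8$. This means that it receives the loss

$$f(x)=\langle g,x-\hat x\rangle+\langle g,x-\hat x\rangle^2,\tag{4}$$

where $\hat x$ is its current decision, and so observes the gradient $g$. All other losses are zero. We begin with a phase without feeds. After each synchronization, we abandon the current phase and insert another phase without feeds.

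Consequently, all agents hold the same decision $\hat x$ at every feed. By (c), only the fed agent moves during that phase, and each of its moves changes $\hat x$ by $(p_i-\hat x)/n$.

The losses (4) satisfy Assumptions 2 and 3 with $L=\nu=1$ and $\alpha=1/2$. Indeed, $\nabla f=(1+2s)g$ with $|s|\le1/4$, and $\nabla^2f=2gg^T\succeq\frac12\nabla f\nabla f^T$. Since the scheme is deterministic, the losses can be fixed in advance by simulating it.

On these sequences both regrets equal $\max_{\mathcal X}\rho$, where

$$\rho(x)=\sum_{\text{feeds}}\big(\langle g,\hat x-x\rangle-\langle g,\hat x-x\rangle^2\big).$$

Let $R$ be $K$ plus the supremum of the regret over all such sequences. Any prefix can be completed by zero losses, so

$$R\ge K,\qquad\rho(x)\le R\quad\text{for all }x\in\mathcal X\text{, at every time up to }T.\tag{5}$$

An increment of $\rho(0)$ is called a *gain*. Set

$$\Lambda=\lceil\log_2T\rceil,\qquad G=10^{12}n^2K^2\Lambda^6R,\qquad\zeta=\tfrac13G\sqrt{\tau/T}.$$

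Some feeds below are labelled *radial*, and $W$ denotes the sum of $\|g\|^2$ over them. Let $Q$ be a quadratic form on a subspace $S\subseteq\mathbb R^m$. A history is *$j$-good for $(S,Q)$* if:

- **(G1)** It has at most $jT/K$ rounds and exactly $j$ synchronizations, and ends with one if $j>0$.
- **(G2)** $\rho(0)\ge3W-jR/K$.
- **(G3)** For $x\in S$, we have $Q(x)\ge\|x\|^2$ and $RQ(x)\ge\sum_{\text{nonradial feeds}}\langle g,x\rangle^2$.

The *width* of a vector $v$ is $b(v)=\max\{\langle v,x\rangle:x\in S,\ Q(x)\le1\}$. It is a seminorm, and $b(v)\le\|v\|$.

*Lemma 5:* Let $\hat x\in\mathcal X$, $H\succ0$, and let $d$ be a nonnegative multiple of $-\sigma v$, where $\sigma=\pm1$. Put $q=-H^{-1}d$ and $p=\Pi^H_{\mathcal X}(\hat x+q)$. Define the *intended length* $\hat e=\sigma\langle v,q\rangle$ and the *actual length* $e=\sigma\langle v,p-\hat x\rangle$ of this move. Then $0\le e\le\hat e$. If $s\in[0,1]$ and $\hat x+sq\in\mathcal X$, then $e\ge s\hat e$.

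*Proof:* The case $d=0$ is trivial. Let $d=-c\sigma v$ with $c>0$, and let $w=p-\hat x$. Then $c\hat e=\|q\|_H^2$ and $ce=q^THw$. Since $\|w\|_H\le\|q\|_H$, we get $e\le\hat e$. If $\hat x+sq\in\mathcal X$, then $\|q-w\|_H\le(1-s)\|q\|_H$. Hence $c(\hat e-e)=q^TH(q-w)\le(1-s)c\hat e$. Taking $s=0$ gives $e\ge0$. ∎

The next lemma forces one more synchronization while adding a controlled amount of curvature.

*Lemma 6:* Suppose a history is $j$-good for $(S,Q)$, with $j<K$. Let $v_0\in S$ be a unit vector with $b:=b(v_0)\ge\zeta$. Then there are a vector $v$ with $\|v-v_0\|\le b/2$ and an extension of the history that is $(j+1)$-good for

$$\big(S,\ Q+G\langle v,\cdot\rangle^2/b(v)^2\big).$$

*Proof:* We construct a family of alternative continuations of the given history, called *tests*. Each begins with the phase without feeds and is stopped at its first synchronization. We show that some test synchronizes, and that this test is the required extension.

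**Step 1: The direction.** For $i=1,2,3$, let $u_i$ be a unit top eigenvector of $P_i=M_i^{-1}$, with $M_i$ as in (d). Starting from $v_0$, add $\pm3^{-i}b\,u_i$ for $i=1,2,3$ in turn. Choose each sign so that the resulting inner product with $u_i$ has modulus at least $3^{-i}b$. The later additions change this inner product by at most $3^{-i}b/2$. The final vector $v$ therefore satisfies

$$\|v-v_0\|\le b/2,\qquad b/2\le b(v)\le3b/2,\qquad|\langle v,u_i\rangle|\ge b/54.$$

From $\|P_iv\|^2\le\|P_i\|\,v^TP_iv$ and $v^TP_iv\ge\|P_i\|\langle v,u_i\rangle^2$, we obtain $\|P_iv\|\le(54/b)\,v^TP_iv$.

Agents 1, 2 and 3 will be fed only multiples of $v$. By (d), $H_i(t)P_iv$ is then parallel to $v$, so $H_i(t)^{-1}v$ is parallel to $P_iv$. After the initial phase, every move of these agents thus satisfies

$$\|q\|\le54\,\hat e/b.\tag{6}$$

Write $y=\langle v,\hat x\rangle$, so that $|y|\le2$. If the initial phase contains a synchronization, we are done. Otherwise we may assume $y\le0$ at its end, since replacing $v$ by $-v$ does not change the new quadratic form.

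By (G2) and (5), we have $W\le R$, and **every continuation gains at most $2R$**. Choose $x^\circ\in S$ with $Q(x^\circ)\le1$ and $\langle v,x^\circ\rangle=b/2$. By (G3), $\pm x^\circ\in\mathcal X$ and

$$\rho(x^\circ)+\rho(-x^\circ)=2\rho(0)-2\sum_{\text{feeds}}\langle g,x^\circ\rangle^2\ge-6R.$$

Thus $\rho(x^\circ)\ge-7R$, and every continuation increases $\rho(x^\circ)$ by at most $8R$.

**Step 2: The schedule.** For $0\le\ell\le\Lambda$, put

$$a=\frac b{400K},\quad\theta=\frac a{4n\Lambda},\quad\varepsilon=\frac1{64\Lambda^2},\quad\delta_\ell=\frac{\Lambda+\ell}{32\Lambda^2},\quad a_\ell=a-2n\ell\theta.$$

Then $a_\ell\ge a/2$ and $\|\delta_\ell v\|\le1/8$. For $\ell<\Lambda$,

$$\delta_\ell-2\delta_\ell^2\ge\varepsilon,\qquad\delta_{\ell+1}-2\delta_{\ell+1}^2-\delta_\ell-2\delta_\ell^2\ge\varepsilon.\tag{7}$$

Let $h$ and $J$ be the least integers such that

$$h\varepsilon\theta>2R,\qquad2^J\varepsilon a/(2n)>2R.\tag{8}$$

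After the initial phase, time is organized as follows.

- A *cycle* consists of phases numbered $0,\dots,\Lambda$.
- A *segment* consists of $h$ cycles.
- A *slot* consists of segments numbered $0,\dots,\Lambda+1$.

All tests take place within the first $2^J$ slots. Since $h\le3R/(\varepsilon\theta)$ and $2^J\le8nR/(\varepsilon a)$, the number of cycles is

$$N=2^J(\Lambda+2)h\le\frac{288\,n^2\Lambda^2R^2}{\varepsilon^2a^2}\le\frac{4GR}{9b^2}\le\frac{GR}{b(v)^2}.\tag{9}$$

As $b\ge\zeta$, a test takes at most $6\tau\Lambda N\le T/K$ rounds. In particular, $2^J\le T$, so $J\le\Lambda$.

Consider an agent $i\in\{1,2,3\}$ and a run of $2^\ell$ consecutive slots. A *level-$\ell$ script* for them is a fixed sequence of gradients for agent $i$ with two properties.

- Its nonzero terms equal $(-1)^{\ell+1}\delta_\ell v$. They occur only in phase $\ell$ of cycles in segments $1,\dots,\ell+1$ of these slots.
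- If agent $i$ is fed this sequence and no synchronization occurs, its intended lengths sum to at least $a_\ell$ in each of these slots.

By (b), the second property does not depend on what the other agents are fed. A script can therefore be replayed in another test. We construct scripts for all three agents and all runs by induction on $\ell$, as long as no test synchronizes.

**Step 3: Level 0.** Fix an agent and a slot. In phase 0 of each cycle of segment 1, feed this agent $-\delta_0v$ if $y<a$. Feed nothing else.

Each feed increases $\rho(x^\circ)$ by $z-z^2$, where $z=\delta_0(b/2-y)\in[\delta_0b/4,\,1/2]$. This increase is at least $\delta_0b/8$. There are thus at most $64R/(\delta_0b)<h$ feeds.

Each feed gains $-\delta_0y-\delta_0^2y^2\ge-2\delta_0a$. Wherever the test is stopped, its gain is therefore at least

$$-128Ra/b\ge-R/K.\tag{10}$$

If no synchronization occurs, then $y$ rises from at most $0$ to at least $a$. By Lemma 5, the intended lengths sum to at least $na\ge a_0$. The gradients fed form a level-0 script.

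**Step 4: From level $\ell$ to level $\ell+1$.** Let $\ell<J$ be even. The odd case is identical with $v$ replaced by $-v$.

Fix an agent $i\in\{1,2,3\}$ and a run of $2^{\ell+1}$ slots. Feed the other two agents of $\{1,2,3\}$ their level-$\ell$ scripts, one for the first half of the run and one for the second. In each half, call the scripted agent the *pusher*. In every slot of the run, make the following additional feeds.

- In phase 0 of each cycle of segment 0, feed agent 4 the *radial* vector $\hat x/(8\|\hat x\|)$ if $\|\hat x\|>1/2$. Otherwise, feed it $\delta_0\operatorname{sign}(y)v$ if $|y|>\theta$.
- In phase $\ell+1$ of each cycle of segments $1,\dots,\ell+2$, feed agent $i$ the vector $\delta_{\ell+1}v$ if $y>0$.

A radial feed gains at least $15/256\ge3\|g\|^2$. Every feed to agent 4 gains at least $\varepsilon\theta$.

Consider a cycle in segments $1,\dots,\ell+2$, and let $y$ and $y'$ be the values before and after phase $\ell$. By Lemma 5, the pusher can only increase $y$ and agent $i$ can only decrease it. In particular, $y'\ge y$. A feed to the pusher gains $-\delta_\ell y-\delta_\ell^2y^2$, and phase $\ell+1$ gains at least $(\delta_{\ell+1}-2\delta_{\ell+1}^2)(y')^+$. By (7), the cycle gains at least

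$$\begin{cases}\varepsilon\big(y^-+(y')^+\big)\ \ge\ \varepsilon(y'-y)&\text{if the pusher is fed,}\\ \varepsilon\,(y')^+&\text{otherwise.}\end{cases}\tag{11}$$

Thus every completed cycle of the test has nonnegative gain.

Suppose the test does not synchronize, and fix a slot of the run. By (8) and the bound $2R$ on the total gain, agent 4 cannot be fed in all $h$ cycles of segment 0. Once it is not fed, nothing moves for the rest of that segment. So segment 0 ends with $\|\hat x\|\le1/2$ and $|y|\le\theta$. In segment $\ell+2$ only agent $i$ moves, and (8) and (11) show likewise that this segment ends with $y\le\theta$.

Let $E$ and $U$ be the sums of the actual lengths of the pusher and of agent $i$ in the slot. We have shown that $(E-U)/n\le2\theta$. We claim that

$$U\ge a_{\ell+1},\qquad\text{and the slot gains at least }\varepsilon a/(2n).\tag{12}$$

If $E\ge a_\ell$, then $U\ge a_\ell-2n\theta=a_{\ell+1}$, and (11) gives a gain of at least $\varepsilon E/n$. This proves (12) in this case.

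Now let $E<a_\ell$. The pusher's intended lengths sum to at least $a_\ell$, so the projection alters one of its moves. Consider the first altered move after segment 0, by either agent. Let $s$ be maximal with $\hat x+sq\in\mathcal X$, and let $E'$ be the sum of the actual lengths of all earlier moves after segment 0. By (6) and Lemma 5,

$$1=\|\hat x+sq\|\le\tfrac12+\tfrac{54}b(E'+s\hat e)\le\tfrac12+\tfrac{54}b(E'+e).$$

Hence $E'+e\ge b/108>3a$.

Up to and including the pusher's first altered move, the actual lengths therefore sum to more than $3a$. The pusher contributes less than $a$, so agent $i$ contributes more than $2a$. It does so in earlier cycles, because it moves after the pusher within a cycle. The cycle of this altered move thus starts with $y\le\theta-a/n\le-a/(2n)$. The pusher is fed in this cycle, so (11) gives a gain of at least $\varepsilon a/(2n)$. Since $U>2a$, (12) holds again.

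By (12) and Lemma 5, the gradients fed to agent $i$ form a level-$(\ell+1)$ script.

**Step 5: Conclusion.** If no test of level at most $J$ synchronized, a level-$J$ test would gain more than $2R$, by (8) and (12). This is impossible. Take a synchronizing test of least level, stopped at its synchronization.

Property (G1) follows from Step 2. At level 0, (G2) follows from (10). At higher levels, each radial feed gains at least $3\|g\|^2$, every other completed cycle has nonnegative gain, and an interrupted cycle loses at most $1\le R/K$. So (G2) holds there too.

Finally, each cycle contains at most two nonradial feeds, each of the form $\pm\delta v$ with $\delta\le1/16$. They add at most $N\langle v,x\rangle^2$ to the sum in (G3). By (9), (G3) holds for the new form. ∎

*Theorem 2:* Let $n\ge4$ and $T\ge\tau$, let $\mathcal X$ be the unit ball of $\mathbb R^m$, and let $a_{ij}(t)=1/n$. For every $(k,\tau)$-scheme there are quadratic losses satisfying Assumptions 2 and 3, with $L=\nu=1$ and $\alpha=1/2$, such that

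$$R_T=R_T^{\rm loc}\ge\frac{c\,(T/\tau)^\chi}{n^2(k+1)^2\log^6T}-(k+1),$$

where $c>0$ is an absolute constant.

*Proof:* By the definitions of $G$ and $R$, it suffices to show that $2G>(T/\tau)^\chi$. If $\zeta>1$, then $G>\sqrt{T/\tau}$ and we are done. Assume $\zeta\le1$.

Call an eigenvalue of $Q$ on $S$ *large* if it exceeds $\zeta^{-2}$. The empty history is 0-good for $S=\mathbb R^m$ and $Q=\|\cdot\|^2$. This form has determinant 1 and no large eigenvalue. Apply the following rules for as long as possible.

1. If no eigenvalue is large, every unit vector of $S$ has width at least $\zeta$. Apply Lemma 6 to any of them. The rank-one update multiplies $\det Q$ by $1+G$.

2. If exactly one eigenvalue is large and $\dim S\ge2$, then by continuity some unit $v_0\in S$ has width exactly $\zeta$. Apply Lemma 6 to it, and replace $S$ by $S\cap v^\perp$, where the added term vanishes. The history remains good. The orthogonal projection $v_S$ of $v$ onto the old subspace has norm at least $1/2$. By the formula for the determinant of a form restricted to a hyperplane, $\det Q$ is multiplied by
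$$v_S^TQ^{-1}v_S/\|v_S\|^2=b(v)^2/\|v_S\|^2\le9\zeta^2.$$

By eigenvalue interlacing, either rule leaves at most one large eigenvalue. Each application produces a synchronization, so the process stops after at most $k$ applications. It can stop only when $\dim S=1$ and the remaining eigenvalue is large.

Rule 2 has then been used exactly $m-1$ times, and Rule 1 at most $k-m+1$ times. Hence

$$\zeta^{-2}<(1+G)^{k-m+1}(9\zeta^2)^{m-1}.$$

Since $9\zeta^2=\tau G^2/T$, this gives $(T/\tau)^m<(2G)^{m+k+1}$, as required. ∎

*Remark 4:* Reference [1] charges each loss at the point held before averaging. Theorem 2 covers that convention, because no agent moves in the round preceding a feed.

*Remark 5:* If $\mathcal X$ is a segment in $\mathbb R^m$ and the gradients are parallel to it, then (1) reduces to the case $m=1$ for any matrices $H_i(t)\succ0$. Without synchronization, a worst-case lower bound of order $\sqrt{T/\tau}/\log^6T$ therefore holds even without rule (d).

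Combining the two bounds gives our main result.

*Theorem 3:* Fix $n\ge4$ and $m$. Consider all instances satisfying Assumptions 1–4 with fixed constants $D\ge2$, $L,\nu\ge1$, $\alpha\le1/2$, $\gamma\le1/n$ and $B\ge1$. Let $\tau\ge\tau_0$ be polylogarithmic in $T$.

1. For fixed $k$, the least worst-case regret of a $(k,\tau)$-scheme is $T^\chi$ up to polylogarithmic factors, for either notion of regret.
2. Order $m\log T/\log\log T$ synchronizations are necessary and sufficient for such a scheme to have polylogarithmic worst-case regret.

*Proof:* The first statement follows from Theorems 1 and 2. For $k=\lceil m\log T/\log\log T\rceil$ we have $T^\chi\le\log T$, so Theorem 1 gives sufficiency in the second.

Conversely, suppose the regret and $\tau$ are at most $\log^pT$. We may assume $k\le m\log T$. For large $T$, Theorem 2 gives $T^\chi\le(\log T)^{2p+10}$. Hence $m/(m+k+1)\le(2p+10)\log\log T/\log T$, which proves necessity. ∎

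## IV. EXAMPLES

We give two analytic examples.

The first shows that the algorithm of [1] can have linear regret. Let $n=2$, $\mathcal X=[0,1]$ and $a_{ij}(t)=1/2$, and take

$$f_{t,1}(x)=(x+20)^2,\qquad f_{t,2}(x)=(x-11)^2.$$

Their sum is minimized at $0$. The gradients lie in $[40,42]$ and $[-22,-20]$, and $z_{ii}(t)=1/2$. Before projection, agent 1 steps left by $s_1(t)$ and agent 2 steps right by $s_2(t)$. Both steps are $O(1/t)$, and

$$s_1(t)\le\frac2\beta\cdot\frac{42}{1600t},\qquad s_2(t)\ge\frac2\beta\cdot\frac{20}{\epsilon+484t}.$$

Thus $s_2-s_1$ is eventually positive and has a divergent sum. The distance $w(t)$ from the averaged decision to $1$ satisfies

$$w(t+1)\le\max\Big\{w(t)-\frac{s_2(t)-s_1(t)}2,\ \frac{s_1(t)+s_2(t)}2\Big\}.$$

It follows that $w(t)\to0$, and the average regret tends to $20$. So the logarithmic bound of [1, Theorem 3] does not hold. Its derivation interchanges the matrices of different agents in [1, Eq. (16)].

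The second example lists the optimal exponent $\chi$ for small budgets.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|---|
| $m=1$ | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 |
| $m=2$ | 1/2 | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |
| $m=3$ | 1/2 | 1/2 | 1/2 | 3/7 | 3/8 | 1/3 |

In dimension $m$, the $m$-th synchronization is the first to improve the exponent, and each later one improves it further.

## V. CONCLUSION

We determined the regret exponent of the consensus Newton step algorithms of Definition 1, for at least four agents, polylogarithmic memory and smooth exp-concave losses. The exponent is the same under exact averaging as over time-varying unbalanced networks. It is attained by keeping the matrix fixed between synchronizations, so private adaptation does not improve it. The lower bound does not cover randomized rules, networks of two or three agents, or rules that use the neighbors' decisions to choose the matrices. These cases remain open, as do the exact logarithmic factors and the best dependence on the network.
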